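\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\rk}{\mathbb{R}^m}
\newcommand{\new}{^{\mathrm{new}}}

\begin{document}

\title{A short convergence proof for informative\\ simultaneous confidence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informative simultaneous confidence intervals (SCIs) for a graphical test
procedure are obtained by projecting a confidence set onto the coordinate axes.
Brannath, Kluge and Scharpenberg showed that an iterative algorithm converges to
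the resulting bounds. Their proof first establishes that the limit is unique and
then studies it as a function of the significance level. We replace both parts
by one squeezing argument at a fixed level. The iterates and the confidence
bounds lie between an increasing and a decreasing sequence, and these have the
same limit because the local levels add up to $\alpha$. The required properties
of the local levels are read off from one linear system. The proof is
self-contained, covers non-complete graphs and infinite bounds, and gives
convergence from every starting vector.
\end{abstract}

\section{Introduction}

\subsection{Computing informative confidence bounds}

A clinical trial with several confirmatory hypotheses $H_j:\theta_j\le 0$,
$j=1,\ldots,m$, should report the size of the effects together with the test
decisions. This is difficult for stepwise tests. The compatible SCIs of
\citet{SB08} and \citet{G08} reproduce the decisions, but the lower bound for a
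rejected hypothesis may stay at zero however strong the data are. Bounds that
avoid this behaviour are called \emph{informative}. After earlier constructions
for particular procedures \citep{BS14,SB14,SB15}, \citet{BKS} obtained such
bounds for all graphical procedures of \citet{B09}.

Their vector of bounds $L$ is the component-wise infimum of a confidence
set~$C$. Their main result, Theorem~2.3, states that an iteration $\mu^{(k)}$
converges to $L$ if its starting vector satisfies a certain inequality. (We use
the numbering of the arXiv version.) The theorem has three parts:
(a)~iterates that start below $L$ remain below $L$; (b)~the limit does not
depend on the start; (c)~the limit is at least $L$. The work lies in (b)
and~(c). For (b), the algorithm is restarted at the component-wise maximum of
two limits. For (c), it is run at every level $u\in[\alpha,1)$, and the limits
are shown to form a monotone and continuous curve that lies in $C$ for
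$u>\alpha$. Later, \citet{KB26} treated group sequential trials and added an
approximation of $L$ from above. \citet{BK26} gave a two-sided algorithm for
more general weights, whose upper approximation uses an inflated level
$\alpha+\delta$.

Our proof never changes the level and needs no separate uniqueness argument. It
rests on the observation that \emph{half} a step of the algorithm, taken from a
point of $C$, leads to a smaller point of $C$. Half steps from a large vector
and full steps from $(-\infty,\ldots,-\infty)$ therefore enclose $L$, and they
enclose $\mu^{(k)}$ as well. The limits of these two sequences are ordered, and
at both of them the p-values sum to $\alpha$. So they coincide.

The argument for (a) and the idea of summing the p-values at a limit point are
due to \citet[Appendix~B]{BKS}, and we prove both again. The general tools are
classical: enclosure by monotone iterations \citep[Chapter~13]{OR70}, averaged
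steps \citep{K55}, and the comparison of ordered fixed points through a
conserved sum, as in \citet{EN01}. Our linear system is the one for the expected
numbers of visits in an absorbing Markov chain \citep{KS60}. The removal of
nodes from such a chain is also a known device, see e.g.\ \citet{TW06}.

Section~\ref{sec_graph} fixes the notation for graphs. Section~\ref{sec_method}
presents the bounds, the algorithm and the theorem. Two small examples follow in
Section~\ref{sec_examples} and a discussion in Section~\ref{sec_discussion}. The
whole proof consists of Section~\ref{sec_algorithm} and the two appendices.

\subsection{Graphs and their update rule}\label{sec_graph}

A graph in the sense of \citet{B09} has a level $a_l\ge0$ at each node $l$ and
transition weights $w_{kl}\ge0$ with $w_{kk}=0$ and $\sum_l w_{kl}\le1$.
Rejecting a node $i$ means deleting it and setting, for the remaining nodes
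$k\ne l$,
\begin{equation}\label{eq_update}
a_l\new=a_l+a_iw_{il},\qquad
w_{kl}\new=\frac{w_{kl}+w_{ki}w_{il}}{1-w_{ki}w_{ik}},
\end{equation}
where $w_{kl}\new=0$ if the denominator vanishes. We fix an initial graph $G$ on
$H_1,\ldots,H_m$ with weights $g_{ij}$ and levels $\alpha_j$, where
$\sum_j\alpha_j=\alpha\in(0,1)$. It is \emph{complete} if $\sum_jg_{ij}=1$ for
all~$i$.

\section{The method}\label{sec_method}

\subsection{The confidence bounds}

The data are fixed and enter through the p-values $p_j(t)$ of the shifted
hypotheses $H_j^t:\theta_j\le t$. The construction also uses information weight
functions $Q_j$.

\begin{assumption}\label{ass}
Each $p_j\colon\rr\to(0,1)$ is continuous and strictly increasing, with limits
$0$ at $-\infty$ and $1$ at $+\infty$. Each $Q_j\colon\rr\to(0,1]$ is
continuous, non-increasing and equal to $1$ on $(-\infty,0]$.
\end{assumption}

Since a bound may be $-\infty$, we work in $D=[-\infty,\infty)^m$ with
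component-wise convergence and put $p_j(-\infty)=0$ and $Q_j(-\infty)=1$.
Inequalities between vectors, including strict ones, hold in every component. For
$\mu\in D$ let
\[
P_{ij}(\mu)=g_{ij}\bigl(1-Q_i(\mu_i)\bigr),\qquad
\omega_i(\mu_i)=1-\sum_{j=1}^mP_{ij}(\mu).
\]
The function $\omega_i$ is continuous, non-increasing, at least $Q_i>0$, and
equal to $1$ for $\mu_i\le0$. In the basic setting of \citet{BKS}, the graph is
complete and $\omega_i(t)=Q_i(t)=q^{t\vee0}$ with $0<q<1$. Our notation also
covers the extensions in their Section~2.3.

\paragraph{Dual graphs.} The graph $G^\mu$ arises from $G$ by replacing each
$g_{ij}$ with $P_{ij}(\mu)$ and then treating each $j$ as follows.
\begin{itemize}
\item If $\mu_j\le0$, the node $H_j$, which now has no outgoing arrows, is
renamed $H_j^{\mu_j}$.
\item If $\mu_j>0$, a new node $H_j^{\mu_j}$ with level $0$ is attached, and it
receives an arrow of weight $\omega_j(\mu_j)$ from $H_j$.
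\end{itemize}
We call the nodes $H_j^{\mu_j}$ \emph{shifted}. The local level $\alpha_j^\mu$
is the level of $H_j^{\mu_j}$ after all unshifted nodes have been rejected
by~\eqref{eq_update}.

\begin{definition}\label{def_L}
The confidence set and its projection bounds are
\[
C=\{\mu\in\rk:p_j(\mu_j)>\alpha_j^\mu\text{ for all }j\},\qquad
L_j=\inf\{\mu_j:\mu\in C\}.
\]
\end{definition}

\begin{remark}
This is the projection that \citet{BKS} describe in their Section~2.1 and use in
their proof. Their display~(2.3) has to be understood in this sense. Read
literally, it asks for $p_j(\mu_j)\le\alpha_j^{\mu'}$ whenever $\mu'_j=\mu_j$,
which is impossible if $\alpha_j=0$ (take $\mu'_i\le0$ for $i\ne j$).
\end{remark}

\subsection{The algorithm and its convergence}\label{sec_algorithm}

We first describe the local levels. The number $v_j$ below can be thought of as
the total level that passes through node $j$, of which the share $\omega_j$ is
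kept for $H_j^{\mu_j}$.

\begin{proposition}\label{prop_v}
For $\mu\in D$, the linear system
\begin{equation}\label{eq_v}
v_j=\alpha_j+\sum_{i=1}^m v_iP_{ij}(\mu),\qquad j=1,\ldots,m,
\end{equation}
has a unique solution $v(\mu)$. It is non-negative, continuous and
non-decreasing in $\mu$, and
\begin{gather}
\sum_{j=1}^m\omega_j(\mu_j)v_j(\mu)=\alpha,\label{eq_sum}\\
\alpha_j^\mu=\omega_j(\mu_j)v_j(\mu),\qquad j=1,\ldots,m.\label{eq_levels}
\end{gather}
\end{proposition}

\begin{proof}
The matrix $P=P(\mu)$ has row sums $1-\omega_i(\mu_i)<1$, and its entries are
non-negative, continuous and non-decreasing in $\mu$. Hence
\[
v(\mu)=(\alpha_1,\ldots,\alpha_m)(I-P)^{-1}
      =(\alpha_1,\ldots,\alpha_m)\sum_{n\ge0}P^n.
\]
The first expression is continuous, and the second is non-negative and
non-decreasing. Summing \eqref{eq_v} over $j$ gives \eqref{eq_sum}.
Equation~\eqref{eq_levels} holds because the update rule is Gaussian
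elimination; Appendix~\ref{app_levels} contains the calculation.
\end{proof}

Put $f_j=p_j/\omega_j$ and $f(\mu)=(f_1(\mu_1),\ldots,f_m(\mu_m))$. Each $f_j$
is continuous and strictly increasing, with $f_j(-\infty)=0$. By
\eqref{eq_levels},
\begin{equation}\label{eq_C}
C=\{y\in\rk:v(y)<f(y)\}.
\end{equation}
Since $\alpha_j^y\le\alpha<1$ and $p_j(t)\to1$ as $t\to\infty$, the set $C$
contains every $y$ whose components are all large enough. In particular
$L\in D$, and every $\mu\in D$ lies below some $y\in C$. Moreover,
\begin{equation}\label{eq_key}
0\le v(\mu)\le v(y)<f(y)\qquad\text{whenever }\mu\le y\in C.
\end{equation}
By the intermediate value theorem, $T(\mu)=f^{-1}(v(\mu))$ is therefore defined
for all $\mu\in D$. The map $T\colon D\to D$ is continuous and non-decreasing,
because $v$ and the $f_j^{-1}$ are.

\begin{algorithm}\label{alg}
Choose $\mu^{(0)}\in D$ and put $\mu^{(k+1)}=T(\mu^{(k)})$, that is, solve
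\[
p_j(\mu_j^{(k+1)})\big/\omega_j(\mu_j^{(k+1)})=v_j(\mu^{(k)}),
\qquad j=1,\ldots,m.
\]
\end{algorithm}

By \eqref{eq_levels}, $v_j$ is the function written $\nu_j\alpha$ in
\citet{BKS}. So this is their iteration, without their condition
$f(\mu^{(0)})\le v(\mu^{(0)})$ on the starting vector.

\begin{theorem}\label{thm}
For every $\mu^{(0)}\in D$, Algorithm~\textup{\ref{alg}} has the following
properties.
\begin{enumerate}[(a)]
\item If $\mu^{(0)}\le L$, then $\mu^{(k)}\le L$ for all $k$.
\item The sequence $\mu^{(k)}$ converges to $L$, and $f(L)=v(L)$.
\end{enumerate}
In particular, the limit does not depend on $\mu^{(0)}$ and is at least $L$.
\end{theorem}

This contains all three parts of their Theorem~2.3. The proof is in
Appendix~\ref{app_thm}.

\begin{remark}[Stopping early]
The condition $f(\mu^{(0)})\le v(\mu^{(0)})$ says that
$\mu^{(0)}\le\mu^{(1)}$. Under it the iterates increase to $L$, so that each of
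them is a conservative bound. Other starting vectors give the same limit, but
their iterates need not be conservative. An unprinted comment in the arXiv
source file of \citet{BKS} already suggests that the condition can be relaxed.
\end{remark}

\subsection{Informativeness of the bounds}

The equation $f(L)=v(L)$ also yields the informativeness of $L$
\citep[Proposition~2.5]{BKS}.

\begin{proposition}
\begin{enumerate}[(a)]
\item We have $L_i>-\infty$ if and only if $\alpha_i>0$ or $P_{ji}(L)>0$ for
some~$j$. For $Q_j(t)=q^{t\vee0}$ with $0<q<1$, the latter means that $g_{ji}>0$
and $L_j>0$.
\item Let a second data set have p-values $p'_j\le p_j$, $j=1,\ldots,m$, that
satisfy Assumption~\textup{\ref{ass}}. Then its bounds satisfy $L'\ge L$, with
$L'_i>L_i$ whenever $L_i>-\infty$ and $p'_i(L_i)<p_i(L_i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq_v} and Theorem~\ref{thm},
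$f_i(L_i)=\alpha_i+\sum_jf_j(L_j)P_{ji}(L)$. If $P_{ji}(L)>0$, then $L_j>0$ and
so $f_j(L_j)>0$. This gives (a). In (b) we have $C'\subseteq C$ and hence
$L'\ge L$. As $v$ does not depend on the data,
$f'_i(L'_i)=v_i(L')\ge v_i(L)=f_i(L_i)>f'_i(L_i)$, where $f'_i=p'_i/\omega_i$.
Thus $L'_i>L_i$.
\end{proof}

\section{Examples}\label{sec_examples}

In both examples $m=2$ and $Q_j(t)=q^{t\vee0}$. We write $s_j=1-q^{\mu_j\vee0}$.

\subsection{Holm procedure}

For $g_{12}=g_{21}=1$, system \eqref{eq_v} gives
$v_1=(\alpha_1+s_2\alpha_2)/(1-s_1s_2)$. To compare this with the update rule,
let $\mu_1,\mu_2>0$. Rejecting $H_2$ raises the level of $H_1$ to
$\alpha_1+s_2\alpha_2$ and the weight from $H_1$ to $H_1^{\mu_1}$ to
$(1-s_1)/(1-s_1s_2)$. Rejecting $H_1$ then gives $\alpha_1^\mu=(1-s_1)v_1$, as
\eqref{eq_levels} asserts.

\subsection{Fixed sequence procedure}

For $\alpha_1=\alpha$, $g_{12}=1$ and $g_{21}=0$ we have
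$v=(\alpha,\alpha s_1)$ and $\omega_2=1$. The bounds solve
\[
p_1(L_1)=\alpha q^{L_1\vee0},\qquad p_2(L_2)=\alpha(1-q^{L_1\vee0}),
\]
so $L_2=-\infty$ if $L_1\le0$. This example shows why the proof uses half steps.
After a full step from any vector we have $f_1=\alpha=v_1$, so by \eqref{eq_C}
the new vector is outside $C$.

\section{Discussion}\label{sec_discussion}

Compared with the arXiv version of \citet{BKS}, the proof dispenses with the
adjusted p-value, the restart at the maximum of two limits, and the curve of
limits together with its monotonicity and continuity (their Proposition~B.2).
Zero levels and infinite bounds need no case distinction. Nothing is taken from
\citet{B09} except the rule \eqref{eq_update}. In particular, the independence
of $\alpha_j^\mu$ from the order of rejections follows from \eqref{eq_levels}.
We have not been able to consult the convergence proofs in the journal version
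or in \citet{KB26} and \citet{BK26}, so this step-by-step comparison does not
extend to them.

\paragraph{Restrictions.} The argument gives no rate of convergence. It also
relies on the local levels having a constant sum. Parametric tests that exploit
correlations generally lack this property and would need a substitute
for~\eqref{eq_sum}.

\appendix

\section{Proof of \eqref{eq_levels}}\label{app_levels}

Call $z$ a \emph{flow} in a graph if $z_l=a_l+\sum_{k\ne l}z_kw_{kl}$ at every
node $l$. By \eqref{eq_v}, a flow in $G^\mu$ is given by $v_j$ at the $j$th
original node and $\omega_jv_j$ at the node attached to it, if there is one. Its
value at $H_j^{\mu_j}$ is $\omega_jv_j$ in either case, since $\omega_j=1$ for
$\mu_j\le0$. The graph $G^\mu$ also has the following property.
\begin{itemize}
\item[$(*)$] Shifted nodes have no outgoing arrows. The weights leaving an
unshifted node sum to one, and some shifted node receives a positive weight from
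it.
\end{itemize}

Reject an unshifted node $i$ in a graph with property $(*)$ and a flow $z$. For
$k\ne i$ we have $w_{ki}<1$ by $(*)$, so $d_k=1-w_{ki}w_{ik}\in(0,1]$ and
\[
d_kw_{kl}\new=w_{kl}+w_{ki}w_{il},\qquad l\ne i,k.
\]
For shifted $k$, the right side is zero and $d_k=1$. For unshifted $k$, it is at
least $w_{kl}$ and sums over $l$ to $(1-w_{ki})+w_{ki}(1-w_{ik})=d_k$. Hence
$(*)$ persists. Substituting the equation for $z_i$ into the equation for $z_l$
gives
\[
d_lz_l=a_l+a_iw_{il}+\sum_{k\ne i,l}z_k(w_{kl}+w_{ki}w_{il})
      =a_l\new+\sum_{k\ne i,l}(d_kz_k)\,w_{kl}\new .
\]
So $(d_lz_l)_{l\ne i}$ is a flow in the new graph, with unchanged values at the
shifted nodes. Once all unshifted nodes are rejected, no arrows remain and the
flow equals the level at each node. Thus $\alpha_j^\mu=\omega_jv_j$.\qed

\section{Proof of Theorem~\ref{thm}}\label{app_thm}

\paragraph{Part (a).} Let $\mu\le L$. Every $y\in C$ satisfies $\mu\le y$, and
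hence $T(\mu)<y$ by \eqref{eq_key}. So $T(\mu)\le L$, and (a) follows by
induction.

\paragraph{Part (b).} Let $x^{(0)}=(-\infty,\ldots,-\infty)$, choose
$y^{(0)}\in C$ with $y^{(0)}\ge\mu^{(0)}$, and define
\begin{equation}\label{eq_two}
f(x^{(k+1)})=v(x^{(k)}),\qquad
f(y^{(k+1)})=\tfrac12\bigl(f(y^{(k)})+v(y^{(k)})\bigr).
\end{equation}
The sequence $x^{(k)}$ is non-decreasing, since $x^{(0)}\le x^{(1)}$ and $T$ is
non-decreasing. If $y^{(k)}\in C$, the average in \eqref{eq_two} lies strictly
between $v(y^{(k)})\ge0$ and $f(y^{(k)})$. Hence $y^{(k+1)}\in\rk$ exists, and
\[
T(y^{(k)})<y^{(k+1)}<y^{(k)},\qquad
v(y^{(k+1)})\le v(y^{(k)})<f(y^{(k+1)}).
\]
So the sequence $y^{(k)}$ decreases and, by \eqref{eq_C}, stays in $C$. For all
$k$ we obtain
\begin{equation}\label{eq_squeeze}
x^{(k)}\le\mu^{(k)}\le y^{(k)}\qquad\text{and}\qquad x^{(k)}\le L\le y^{(k)}.
\end{equation}
The first chain follows by induction on applying $T$. The second follows from
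(a) and $y^{(k)}\in C$.

The two monotone sequences therefore have limits $x\le y$ in $D$. Passing to the
limit in \eqref{eq_two} gives $f(x)=v(x)$ and $f(y)=v(y)$. Since
$p_j=\omega_jf_j$, equation \eqref{eq_sum} yields
\[
\sum_{j=1}^mp_j(x_j)=\alpha=\sum_{j=1}^mp_j(y_j).
\]
The $p_j$ are strictly increasing and $x\le y$, so $x=y$. By
\eqref{eq_squeeze}, this common limit is $L$, and $\mu^{(k)}\to L$. Finally,
$f(L)=v(L)$ because $L=x$.\qed

\end{document}
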